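# Rush Hours in Bike Sharing Systems: Effective Capacity and Optimal Fleet Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Demand for shared bikes follows a daily cycle, yet the known closed formulas for the best fleet size assume that it is constant. We study the model of Tao and Pender with periodic demand, identical stations of $K$ docks, exponential trips and no repositioning. Let $Q(t)$ be the offered load per station, and suppose that its swing $\Delta=\max Q-\min Q$ is less than $K$. In the mean field limit, the least number of failed pickups and returns per completed trip lies between $2/K$ and $2/(K-\Delta)$. When $K\to\infty$ with demand proportional to $K$, the upper bound is sharp, and the optimal fleet per station is, to first order, $K/2$ plus the midrange of $Q$. If $Q$ has one maximum point and one minimum point per period, the optimum is $2/(K-\Delta+2\beta\sqrt{2\Lambda}+o(\sqrt K))$, where $\Lambda$ is the demand per station per period and $\beta=-\zeta(1/2)/\sqrt{2\pi}$. In the same large station limit, every non-constant demand profile has a range of fleet sizes for which it loses an exponentially small fraction of customers, while constant demand with the same mean loses a fraction of order $1/K$. The price is paid in blocked returns. We extend the capacity formula to finitely many station types that are balanced over a period.

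## 1 Introduction

A bike sharing system can fail a rider by having no bike at the start of a trip or no free dock at the end. The fleet size trades one failure against the other. For identical stations with $K$ docks, constant demand $\lambda$ and mean trip time $1/\mu$, Fricker and Gast [10] solved this problem in the mean field limit. The best fleet is $K/2+\lambda/\mu$ bikes per station, and it leaves a proportion $2/(K+1)$ of the stations empty or full.

Tao and Pender [20] show that demand at Citi Bike is far from constant, and they run their mean field equations with periodic rates. The number of bikes in circulation then oscillates, and the proportion of empty stations follows demand with a lag. They suggest using these equations to choose the fleet size. This raises a question: **which feature of the daily cycle determines the best fleet and the best attainable service, and what does the cycle cost?**

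For large stations the answer depends, to first order, on two numbers: the peak and the trough of the offered load. As bikes leave for the road and come back, the inventories of all stations move down and up together. A station must hold enough bikes for the peak and enough free docks for the trough. Only the remaining docks are available to absorb the randomness that accumulates from day to day.

### 1.1 Main Contributions of Paper

Trips are exponential and there is no repositioning throughout. Stations are identical except in the last item.

- We bound the failures per trip for every capacity and every continuous periodic demand, both for $N$ stations and in the mean field limit (Theorem 4.1).
- For the mean field model with $K\to\infty$, demand proportional to $K$ and $\Delta<K$, we find exactly which fleets give a failure rate of order $1/K$. For these fleets we obtain both failure rates and the empirical measure at every time of day (Theorem 5.2).
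- In this limit we find the optimal fleet and its performance. If the offered load has unique extremes, we also find the second-order term (Corollary 5.4).
- In the same limit, we show that rush hours can reduce lost demand from order $1/K$ to $e^{-\delta K}$, with the same fleet and the same total demand (Theorem 5.5).
- We extend the capacity formula to finitely many station types, provided that each type is balanced over a period and has more docks than its swing (Theorem 6.1).

### 1.2 Organization of Paper

Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the bounds that hold for every capacity, and Section 5 treats large stations. Section 6 allows non-uniform stations. Sections 7 and 8 give examples and practical consequences, and Section 9 concludes. The longer proofs are in the Appendix.

## 2 History and Literature Review

The stationary theory of finite-capacity bike sharing begins with Fricker and Gast [10] and Fricker, Gast and Mohamed [11]. Fricker and Tibi [12] treat general routing through product forms. Recently Mohamed [16] extended the optimal fleet formula to stations on a random tessellation, again with constant demand. These analyses rest on the truncated geometric equilibrium of a station, which is not available under periodic demand.

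Time-varying demand has mostly been handled by computation. Raviv and Kolka [18] optimize the initial stock of one station, and Čáp, Vajna and Frazzoli [3] compute fleets and capacities that avoid failures over a finite horizon with high probability. In the long-run problem considered here, the stock at the start of a day is not chosen. It is the result of all earlier days.

For a single buffer, loss asymptotics are known for centered Lévy input [1], and for Lévy input with negative drift and a periodic lower barrier [17]. In our problem the oscillation is as large as the buffer, and the input rate is determined by the closed network. The constant $\beta$ is the correction of Chernoff [6] and Siegmund [21] for a discretely observed Brownian motion. It appears because a large station meets each boundary only once a day.

Ross [19] conjectured that fluctuating demand makes queues worse, and Heyman [13] gave a counterexample with a finite waiting room. Massas and Margaliot [15] recently proved that periodic rates never raise throughput in the ribosome flow model. Theorem 5.5 shows that they can do so in a closed bike sharing network.

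Several of our tools are borrowed. The offered load is that of Eick, Massey and Whitt [8]. Proposition 5.3 uses the generator form of Stein's method [2]. The Gini index is a known Lyapunov functional for exchange models [4], and Lemma 3.1 is a standard entrainment argument, as in [14].

## 3 Bike-Sharing Queueing Model

There are $N$ stations with $K\ge1$ docks each, and $\gamma N>0$ bikes. Customers arrive at each station as a Poisson process whose rate $\lambda(t)\ge0$ is continuous and $T$-periodic, with $\Lambda=\int_0^T\lambda\,dt>0$. A customer who finds no bike is lost. Each bike in circulation attempts a return at rate $\mu$ at a uniformly chosen station, and stays in circulation if that station is full.

| Symbol | Meaning (per station) |
|---|---|
| $c(t)$ | bikes in circulation |
| $a(t)=\mu c(t)$ | rate of attempted returns |
| $\Lambda,\ A$ | attempted pickups and attempted returns per period |
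| $L,\ U$ | lost pickups and blocked returns per period |
| $\Theta$ | completed trips per period |
| $Q(t)$ | offered load, with maximum $Q^+$, minimum $Q^-$ and mean $\bar Q$ |
| $\Delta=Q^+-Q^-$ | swing |

### 3.1 The Mean Field Model

Let $y_t(k)$ be the proportion of stations with $k$ bikes, and let $X_t$ have law $y_t$. The mean field equation of [10, 20] says that, for every function $f$,

$$
\frac{d}{dt}\mathbb E f(X_t)=\mathbb E\Big[a(t)\big(f(X_t+1)-f(X_t)\big)\mathbf 1_{X_t<K}+\lambda(t)\big(f(X_t-1)-f(X_t)\big)\mathbf 1_{X_t>0}\Big], \tag{1}
$$

where $a=\mu c$ and $c(t)=\gamma-\mathbb EX_t\ge0$.

**Lemma 3.1.** *For each $\gamma>0$, the mean field equation has a unique $T$-periodic solution, and it attracts every solution. At each time, its value $y_t(0)$ is nonincreasing in $\gamma$.*

*Proof.* See the Appendix. ∎

We always work with this periodic solution.

### 3.2 Performance Measures

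Write $dL=\lambda(t)y_t(0)\,dt$ and $dU=a(t)y_t(K)\,dt$. Integrals without limits are over one period. Put $L=\int dL$, $U=\int dU$ and $A=\int a\,dt$. Periodicity gives

$$\Theta:=\Lambda-L=A-U.$$

Our criterion is the number of failures per completed trip,

$$F=\frac{L+U}{\Theta}.$$

For constant demand, the optimum of Fricker and Gast corresponds to $F=2/K$.

In the $N$-station system, we start the chain from a law that it reproduces at time $T$. We let $X_t$ be the content of a uniformly chosen station, replace $y_t$ by the empirical measure, and take expectations in $dL$, $dU$ and $A$.

The offered load is the periodic solution of $Q'=\lambda-\mu Q$, namely

$$Q(t)=\int_0^\infty e^{-\mu u}\lambda(t-u)\,du.$$

It is the mean circulation that would result if no attempt ever failed. We set

$$\varepsilon(t)=c(t)-Q(t),\qquad \gamma^\circ=\frac K2+\frac{Q^++Q^-}{2}.$$

## 4 Bounds for Every Capacity

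**Theorem 4.1.** *The following hold in the $N$-station system, and in the mean field model with $1/N$ read as $0$.*

*(i) $(\gamma-Q^+)L+(K+Q^--\gamma)U\le\Theta$. In particular, if $\Delta<K$ and $\gamma=\gamma^\circ$, then $F\le 2/(K-\Delta)$.*

*(ii) $F\ge\frac2K\big(1-\frac{K+1}N\big)$.*

*(iii) With $\varrho=1-e^{-\mu T}$, we have $-L\le\varrho\,\mathbb E\varepsilon(t)\le U$ for all $t$. Consequently*

$$L\ge\varrho\,(Q^+-\gamma),\qquad U\ge\varrho\,(\gamma-K-Q^-).$$

*Proof.* See the Appendix. ∎

Thus, in the mean field model with $\Delta<K$,

$$\frac2K\le\inf_\gamma F\le\frac2{K-\Delta}.$$

No demand profile improves on the best stationary system. If $\Delta>K$, part (iii) gives $L+U\ge\varrho(\Delta-K)$ for every fleet. The next section shows that the upper bound is the correct one for large stations.

## 5 Large Station Limit

From now on we consider only the mean field model, so the limit $N\to\infty$ is taken first.

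**Assumption 5.1.** The parameters $T$ and $\mu$ are fixed, $K\to\infty$, and $\lambda=K\ell$ for a fixed continuous periodic $\ell\ge0$ with $s=\int\ell\,dt>0$. Writing $Q=Kq$, we assume that $w:=1-(q^+-q^-)>0$.

For real $\theta$, let

$$f_\theta(z)=\frac{e^{\theta z}}{\int_0^1e^{\theta u}du},\qquad m(\theta)=\int_0^1zf_\theta(z)\,dz.$$

The map $m$ is a smooth bijection from $\mathbb R$ onto $(0,1)$ with $m'>0$. Define $\Phi$ on $(0,1)$ by $\Phi(m(\theta))=f_\theta(0)$. Then $\Phi(1-m(\theta))=f_\theta(1)$, $\Phi(1/2)=1$, and $\Phi(r)\to0$ as $r\uparrow1$. Finally, let $\beta=-\zeta(1/2)/\sqrt{2\pi}\approx0.5826$.

**Theorem 5.2 (Effective Capacity).** *Under Assumption 5.1, let $\gamma=\gamma_K>0$ be any sequence of fleet sizes. Then $L+U=O(1)$ if and only if*

$$q^+<\liminf\gamma/K\le\limsup\gamma/K<1+q^-. \tag{2}$$

*When (2) holds, there are numbers $d_0,d_1\ge0$ of size $O(\sqrt K)$ with the following properties. Put*

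$$B=K-\Delta+d_0+d_1,\qquad r=\frac{\gamma-Q^++d_0}{B}.$$

*(a) The failure rates satisfy*

$$\frac L\Lambda=\frac{\Phi(r)}B\big(1+O(1/K)\big),\qquad \frac U\Lambda=\frac{\Phi(1-r)}B\big(1+O(1/K)\big).$$

*(b) For every smooth $\varphi$, uniformly in $t$,*

$$\mathbb E\,\varphi\Big(\frac{X_t+Q(t)-Q^++d_0}{B}\Big)=\int_0^1\varphi(z) f_{m^{-1}(r)}(z)\,dz+O(1/K).$$

*(c) There is a constant $C$ such that, for all $x\ge0$, at most $Ce^{-x}$ pickups per period are lost while $Q(t)\le Q^+-x\sqrt K$. The same bound holds for returns blocked while $Q(t)\ge Q^-+x\sqrt K$.*

*(d) If $q$ has exactly one maximum point and one minimum point per period, then both $d_0$ and $d_1$ equal $\beta\sqrt{2\Lambda}+o(\sqrt K)$.*

The empirical measure is therefore a rigid exponential profile of width $B$ that slides up and down with the offered load. It meets the empty state at the peak of $Q$ and the full state at the trough. Constant demand is the case $\Delta=0$.

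The proof has two parts. Theorem 4.1 shows that the network supplies each station with returns at rate $\mu Q+O(1)$. The following proposition then analyzes one station with such rates. It does not assume that $a=\mu c$.

**Proposition 5.3 (One Station).** *Fix continuous $T$-periodic functions $\alpha,\ell\ge0$ with $\int\alpha\,dt=\int\ell\,dt=s>0$. Let $p'=\ell-\alpha$, and assume that $w:=1-(p^+-p^-)>0$, where $p^\pm$ are the extremes of $p$. Along a sequence $K\to\infty$, let $y$ be a periodic solution of (1) with continuous periodic rates $a,\lambda\ge0$ satisfying*

$$a=K\alpha+O(1),\qquad\lambda=K\ell+O(1),\qquad L+U=O(1),$$

*uniformly in $t$. Define $d(t)=K(p^+-p(t))$, $\hat d(t)=K(p(t)-p^-)$ and*

$$d_0=\frac1L\int d\;dL,\qquad d_1=\frac1U\int\hat d\;dU,\qquad B=wK+d_0+d_1,$$

$$\theta=\frac{B(A-\Lambda)}\Lambda,\qquad Z_t=\frac{X_t-d(t)+d_0}B.$$

*Then the following hold.*

1. *$\int e^{d/\sqrt K}dL+\int e^{\hat d/\sqrt K}dU=O(1)$.*
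2. *We have $\theta=O(1)$, $d_0+d_1=O(\sqrt K)$, and*
$$L=\frac\Lambda Bf_\theta(0)+O(1/K),\qquad U=\frac\Lambda Bf_\theta(1)+O(1/K).$$
*For smooth $\varphi$, $\mathbb E\varphi(Z_t)=\int_0^1\varphi f_\theta\,dz+O(1/K)$ uniformly in $t$.*
3. *If $p$ has one maximum point per period, then $d_0=\beta\sqrt{2\Lambda}+o(\sqrt K)$. The same holds for $d_1$ if $p$ has one minimum point per period.*

*Proof.* See the Appendix. ∎

*Proof of Theorem 5.2.* If (2) holds, Theorem 4.1(i) and $\Theta\le sK$ give $L+U=O(1)$.

Now assume only that $L+U=O(1)$. Theorem 4.1(iii) gives $\varepsilon=O(1)$, so $a=K\mu q+O(1)$. Hence Proposition 5.3 applies with $\alpha=\mu q$ and $p=q$. Since $\mathbb EX_t=\gamma-Q(t)-\varepsilon(t)$, we have $\mathbb EZ_t=r+O(1/K)$. Taking $\varphi(z)=z$ gives

$$m(\theta)=r+O(1/K).$$

As $\theta$ is bounded, $r$ eventually stays in a compact subset of $(0,1)$. This is (2), because $r=(\gamma/K-q^+)/w+o(1)$. It also follows that $\theta=m^{-1}(r)+O(1/K)$, so (a) and (b) follow from part 2 of the proposition. Statements (c) and (d) follow from parts 1 and 3. ∎

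### 5.1 Optimal Fleet Size

**Corollary 5.4 (Midrange Rule).** *Under Assumption 5.1, both $\inf_\gamma F(\gamma)$ and $F(\gamma^\circ)$ equal*

$$\frac2{K-\Delta+O(\sqrt K)}.$$

*If $q$ has exactly one maximum point and one minimum point per period, both equal*

$$\frac2{K-\Delta+2\beta\sqrt{2\Lambda}+o(\sqrt K)}.$$

*Every sequence of fleets with $F(\gamma)\le F(\gamma^\circ)$ satisfies $\gamma=\gamma^\circ+O(K^{3/4})$.*

*Proof.* If $F(\gamma)\le F(\gamma^\circ)$, then $L+U\le2\Lambda/(K-\Delta)=O(1)$, so Theorem 5.2 applies. With $\theta=m^{-1}(r)$, it gives

$$F=\frac{\theta\coth(\theta/2)}B\big(1+O(1/K)\big).$$

For bounded $\theta$, the quantity $\theta\coth(\theta/2)-2$ lies between two positive multiples of $(r-\frac12)^2$. Moreover,

$$r-\frac12=\frac{\gamma-\gamma^\circ+(d_0-d_1)/2}B.$$

Thus $F\ge(2/B)(1+O(1/K))$, with equality at $\gamma^\circ$. The estimates on $d_0$ and $d_1$ give both formulas. The values of $B$ at $\gamma$ and at $\gamma^\circ$ differ by $O(\sqrt K)$. Hence $F(\gamma)\le F(\gamma^\circ)$ forces $(r-\frac12)^2=O(K^{-1/2})$, which is the last claim. ∎

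### 5.2 Rush Hours Can Reduce Lost Demand

Let $L_{\rm const}$ be the value of $L$ when $\lambda$ is replaced by its mean $\Lambda/T$, with the same $K$, $\mu$ and $\gamma$. Write $\bar q=\bar Q/K$. If $\ell$ is not constant, then $q^-<\bar q<q^+$.

**Theorem 5.5.** *Under Assumption 5.1, let $\ell$ be non-constant and let $\gamma/K\to g$.*

*(a) If $q^+<g<1+q^-$, then*

$$\frac L{L_{\rm const}}\to\frac{\Phi\big((g-q^+)/w\big)}{w\,\Phi(g-\bar q)},$$

*and this limit tends to $0$ as $g\uparrow1+q^-$.*

*(b) If $1+q^-<g<1+\bar q$, then $L\le e^{-\delta K}$ for some $\delta>0$ and all large $K$, whereas $L_{\rm const}\to s\,\Phi(g-\bar q)>0$.*

*Proof.* See the Appendix. ∎

In case (b), periodic demand completes more trips than constant demand. During the quiet hours there are more bikes to park than there are docks. Riders who are turned away fill the stations that have fallen behind, which erases the imbalance of the previous day. The riders bear the cost: by Theorem 4.1(iii), a positive fraction of returns is blocked.

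## 6 Extensions

We now allow non-uniform demands, capacities and routing probabilities. There are finitely many station types. Type $j$ makes up a fraction $\pi_j>0$ of the stations. It has $K_j=k_jn$ docks and demand $\lambda_j=n\ell_j$, where the positive integer $k_j$ and the continuous periodic function $\ell_j\ge0$ are fixed and $n\to\infty$. Its law solves (1) with

$$a_j=P_j\mu c,\qquad c=\gamma-\sum_j\pi_j\mathbb EX_{j,t},$$

where the routing weights $P_j>0$ are fixed and $\sum_j\pi_jP_j=1$. Periodic solutions exist by Brouwer's theorem.

Define $\Lambda$ and $Q$ from $\lambda=\sum_j\pi_j\lambda_j$. Call the network *balanced* if $\Lambda_j=P_j\Lambda>0$ for every $j$. Different types may still peak at different hours. In a balanced network, the equation

$$x_j'=P_j\mu Q-\lambda_j,\qquad\min x_j=0,$$

has a periodic solution. Put

$$\Delta_j=\max x_j,\qquad\gamma_0=Q(t)+\sum_j\pi_jx_j(t),\qquad D=\sum_j\pi_j(K_j-\Delta_j).$$

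Differentiation shows that $\gamma_0$ does not depend on $t$.

**Theorem 6.1.** *Suppose that the network is balanced, that $\Delta_j<K_j$ for every $j$, and that $(\gamma-\gamma_0)/D$ stays in a compact subset of $(0,1)$. For any periodic solution there are $d_{0j},d_{1j}=O(\sqrt n)$ and a common $\vartheta=O(1/n)$ such that, with $B_j=K_j-\Delta_j+d_{0j}+d_{1j}$,*

$$\frac{L_j}{\Lambda_j}=\frac{f_{\vartheta B_j}(0)}{B_j}\big(1+O(1/n)\big),\qquad\frac{U_j}{\Lambda_j}=\frac{f_{\vartheta B_j}(1)}{B_j}\big(1+O(1/n)\big),$$

$$\sum_j\pi_j\big(B_j\,m(\vartheta B_j)-d_{0j}\big)=\gamma-\gamma_0+O(1). \tag{3}$$

*If $x_j$ has one maximum point and one minimum point per period, then $d_{0j}$ and $d_{1j}$ equal $\beta\sqrt{2\Lambda_j}+o(\sqrt n)$. Moreover $F_j\ge(2/B_j)(1+O(1/n))$, with equality for all types at once when $\gamma=\gamma_0+D/2$.*

*Proof.* See the Appendix. ∎

## 7 Numerical Examples

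The numbers here are evaluations of the formulas above, not simulations. Take $\mu=1$ and the profile $\lambda(t)=\bar\lambda(1+\frac12\sin(t/2))$ used in [20]. Then

$$Q(t)=\bar\lambda\Big(1+\frac1{\sqrt5}\sin\big(\tfrac t2-\arctan\tfrac12\big)\Big),\qquad\Delta=\frac{2\bar\lambda}{\sqrt5}.$$

**Small stations.** For $K=3$ and $\bar\lambda=1$, as in [20], the fleet $\gamma^\circ=2.5$ gives $2/3\le F\le0.95$ in the mean field model.

**Large stations.** For $\bar\lambda=K/2$, the window (2) is approximately $(0.724,1.276)$. The optimal value of $KF$ tends to $3.62$, compared with $2$ for constant demand. Lost demand is exponentially small when $\gamma/K$ tends to a point of $(1.277,1.5)$. The second-order term is about $4.13\sqrt K$. It exceeds $\Delta$ until $K$ is about $85$, so Theorem 4.1 is the appropriate tool for smaller stations.

**The lag effect.** In this large station example, Theorem 5.2(c) shows that lost pickups at fleets in the window concentrate $2\arctan\frac12\approx0.93$ time units after the peak of demand.

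**Sharp peaks.** For a sinusoid, the mean and the midrange of $Q$ coincide. A short, tall peak can instead give $Q^+-\bar Q>K/2$ while $\Delta<K$. The stationary rule $K/2+\bar Q$ then loses a positive fraction of demand as $K\to\infty$, by Theorem 4.1(iii). The fleet $\gamma^\circ$ has $F\le2/(K-\Delta)$.

## 8 Applied and Practical Value

Within this model, a fleet can be chosen from the peak and the trough of the offered load. Theorem 4.1 then gives a guarantee at any capacity: $K\ge\Delta+2/\eta$ docks keep the failures per trip at most $\eta$. For large stations, reducing the swing by one bike is worth one dock to first order. Theorem 5.5 also shows why lost pickups should not be the only measure of service, since they can be made negligible while many riders struggle to return their bikes.

## 9 Conclusion

A mean field bike sharing system with large stations and periodic demand behaves like a stationary system that has lost $\Delta$ docks per station, provided that $\Delta<K$ and the fleet lies in the window (2). Its best fleet is set by the midrange of the offered load. We have not determined the sharp asymptotics for a fixed number of stations or for a swing within $O(\sqrt K)$ of the capacity. Non-exponential trips and time-varying routing also remain open.

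## Appendix

### Proof of Lemma 3.1

Put $u_k=\sum_{i\ge k}y(i)$. The mean field equation becomes

$$u_k'=\mu c\,y(k-1)-\lambda y(k)\quad(1\le k\le K),\qquad c'=\lambda u_1-\mu c(1-u_K).$$

It preserves the compact set of states with $c\ge0$ and a given fleet. Take two solutions $(y,c)$ and $(\tilde y,\tilde c)$, possibly with different fleets. Let $z_k=u_k-\tilde u_k$ and $z_*=c-\tilde c$, so that $z_0=z_{K+1}=0$. Then

$$z_k'=\mu c(z_{k-1}-z_k)-\lambda(z_k-z_{k+1})+\mu\tilde y(k-1)z_*,$$

$$z_*'=\lambda z_1+\mu cz_K-\mu(1-\tilde y(K))z_*.$$

This is the forward equation of a Markov chain on $\{1,\dots,K,*\}$. The chain moves from $k$ to $k+1$ at rate $\mu c$ and to $k-1$ at rate $\lambda$, with $0$ and $K+1$ read as $*$. It moves from $*$ to $k$ at rate $\mu\tilde y(k-1)$.

From any state, the chain is at $*$ at time $T$ with probability at least

$$e^{-\mu\max(\gamma,1)T}\,\mathbb P(\mathrm{Poisson}(\Lambda)\ge K)>0.$$

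For equal fleets, $z$ has total mass zero, so the period map is a strict contraction in $\ell^1$. This proves existence, uniqueness and attraction.

The forward equation also preserves nonnegativity. Start two systems with fleets $\gamma\ge\tilde\gamma$ and all bikes in circulation. Then $u_1\ge\tilde u_1$ at all times, and the inequality passes to the periodic limits. ∎

### Proof of Theorem 4.1

**(i)** Let $\xi_t=X_t+Q(t)-\gamma$. Away from the boundaries, its drift is $a-\lambda+Q'=\mu\varepsilon$. Its average over the stations is $-\varepsilon$, so $\mathbb E[\varepsilon\xi]=-\mathbb E\varepsilon^2$. Therefore

$$\frac{d}{dt}\mathbb E\xi^2=-2\mu\,\mathbb E\varepsilon^2+\mathbb E\big[a\mathbf 1_{X<K}+\lambda\mathbf 1_{X>0}\big]-2(\gamma-Q)\frac{dL}{dt}-2(K+Q-\gamma)\frac{dU}{dt}.$$

Integration over a period gives

$$\mu\int\mathbb E\varepsilon^2dt+\int(\gamma-Q)\,dL+\int(K+Q-\gamma)\,dU=\Theta,$$

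which implies the inequality in (i). At $\gamma^\circ$, both coefficients in (i) equal $(K-\Delta)/2$.

**(ii)** Let $X^1,\dots,X^N$ be the station contents and let $n_k$ count the stations with $k$ bikes. Put

$$\Gamma=\sum_{i<j}|X^i-X^j|,\qquad S=\sum_kn_k(n_k-1).$$

Adding a bike at station $i$ changes $\Gamma$ by $\#\{j\ne i:X^j\le X^i\}-\#\{j:X^j>X^i\}$. When we sum over all $i$, the unequal pairs cancel and $S$ remains. Each full station contributes $N-1$ to this sum and must be excluded. Pickups are symmetric, so the drift of $\Gamma$ is

$$a\big(S-(N-1)n_K\big)+\lambda\big(S-(N-1)n_0\big).$$

By Cauchy–Schwarz, $S\ge N^2/(K+1)-N$. Taking expectations and integrating over a period gives

$$(N-1)(K+1)(L+U)\ge(N-K-1)(A+\Lambda).$$

Substituting $A+\Lambda=2\Theta+L+U$ yields $KN(L+U)\ge2(N-K-1)\Theta$.

In the mean field model, let $X'$ be an independent copy of $X$. The same count gives

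$$\frac12\frac d{dt}\mathbb E|X-X'|=(a+\lambda)\sum_ky(k)^2-ay(K)-\lambda y(0).$$

Hence $L+U\ge(A+\Lambda)/(K+1)$, which is equivalent to $F\ge2/K$.

**(iii)** We have $(\mathbb E\varepsilon)'=-\mu\,\mathbb E\varepsilon+dU/dt-dL/dt$. By periodicity,

$$\varrho\,\mathbb E\varepsilon(t)=\int_{t-T}^te^{-\mu(t-t')}\,(dU-dL)(t'),$$

and this lies in $[-L,U]$. Now use $c\le\gamma$ at a maximum of $Q$, and $c\ge\gamma-K$ at a minimum. ∎

### Proof of Proposition 5.3

For large $K$ we have $A,\Lambda>0$. Every state then leads to both $0$ and $K$ within a period, so $L,U>0$. The reflection $X\mapsto K-X$ preserves the hypotheses and exchanges $(d,L)$ with $(\hat d,U)$. It is therefore enough to prove parts 1 and 3 at the lower boundary.

Shift time so that $p(0)=p^+$, and put $W_t=X_t-d(t)$. Note that $K-d=wK+\hat d$. For every $u>0$, equation (1) gives

$$\frac d{dt}\mathbb Ee^{-uW}=\kappa\,\mathbb Ee^{-uW}-(e^u-1)e^{ud}\frac{dL}{dt}+(1-e^{-u})e^{-u(wK+\hat d)}\frac{dU}{dt}, \tag{4}$$

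where

$$\kappa=a(e^{-u}-1)+\lambda(e^u-1)-uKp'.$$

**Step 1: failures occur near the extremes.** Fix $\eta>0$ and take $u=\eta/\sqrt K$. Constants in this step may depend on $\eta$. Since $a-\lambda+Kp'=O(1)$,

$$\kappa=\eta^2v+O(K^{-1/2}),\qquad\text{where } v=(\alpha+\ell)/2\ge0\text{ and }\int v\,dt=s.$$

Define

$$h_K(\eta)=\sqrt K\,\mathbb Ee^{-\eta X_0/\sqrt K},\qquad J_K(\eta)=\int e^{\eta d/\sqrt K}dL.$$

The last term of (4) contributes an exponentially small amount. Thus, for $0\le\tau\le T$,

$$\sqrt K\,\mathbb Ee^{-uW_\tau}=e^{\int_0^\tau\kappa}h_K(\eta)-\sqrt K(e^u-1)\int_0^\tau e^{\int_t^\tau\kappa}e^{ud}\,dL+o(1). \tag{5}$$

At $\tau=T$ the left side is $h_K(\eta)$. Also $e^{\int_0^T\kappa}\to e^{s\eta^2}>1$ and $\sqrt K(e^u-1)\to\eta$. It follows that

$$h_K(\eta)\le C(J_K(\eta)+1),\qquad J_K(\eta)\le C(h_K(\eta)+1).$$

Since $X_0\ge0$, we have $h_K(\eta)\le h_K(\eta/2)$. Combining these bounds with Cauchy–Schwarz,

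$$J_K(\eta)\le C\big(J_K(\eta/2)+1\big)\le C\big(\sqrt{L\,J_K(\eta)}+1\big).$$

So $J_K(\eta)$ and $h_K(\eta)$ are bounded in $K$ for every $\eta>0$. This proves part 1. In particular,

$$\int d^2\,dL+\int\hat d^2\,dU=O(K). \tag{6}$$

**Step 2: the exponential profile.** We have $wK\le B\le2K$ and $|Z_t|\le2/w$. Also $\theta=B(U-L)/\Lambda=O(1)$. The values of $Z_t$ at an empty station and at a full station are

$$z^0=\frac{d_0-d}B,\qquad z^1=1+\frac{\hat d-d_1}B.$$

For smooth $\Psi$, Taylor expansion in (1) gives

$$B\frac d{dt}\mathbb E\Psi(Z)=(a-\lambda+Kp')\,\mathbb E\Psi'(Z)+\frac{a+\lambda}{2B}\mathbb E\Psi''(Z)+\Psi'(z^0)\frac{dL}{dt}-\Psi'(z^1)\frac{dU}{dt}+\mathcal E, \tag{7}$$

where $\int|\mathcal E|\,dt=O(1/K)$. The absolute value of the right side has integral $O(1)$. Hence $\mathbb E\Psi(Z_t)$ varies by only $O(1/K)$ over a period. The same holds for $\Psi'$ and $\Psi''$.

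By the definition of $d_0$, we have $\int z^0dL=0$. By (6), $\int(z^0)^2dL=O(1/K)$. Therefore

$$\int\Psi'(z^0)\,dL=L\Psi'(0)+O(1/K),$$

and likewise $\int\Psi'(z^1)\,dU=U\Psi'(1)+O(1/K)$. Integrate (7) over a period and write $\psi=\Psi'$. Uniformly in $t$,

$$\frac\Lambda B\,\mathbb E\big[\psi'(Z_t)+\theta\psi(Z_t)\big]+L\psi(0)-U\psi(1)=O(1/K). \tag{8}$$

The constant depends on $\psi$ only through finitely many of its derivatives on a fixed interval. Since $\theta$ is bounded, the constant is uniform for the two choices below.

First take $\psi(z)=-\int_z^1e^{\theta(x-z)}dx$. Then $\psi'+\theta\psi=1$, $\psi(1)=0$ and $\psi(0)=-1/f_\theta(0)$. So (8) gives the formula for $L$. The formula for $U$ follows from $U-L=\theta\Lambda/B$ and $f_\theta(1)-f_\theta(0)=\theta$. Both $L$ and $U$ are thus bounded away from zero, and (6) gives $d_0+d_1=O(\sqrt K)$.

Next put $\bar\varphi=\int_0^1\varphi f_\theta\,dz$ and take

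$$\psi(z)=\int_0^ze^{\theta(x-z)}(\varphi(x)-\bar\varphi)\,dx.$$

Then $\psi(0)=\psi(1)=0$ and $\psi'+\theta\psi=\varphi-\bar\varphi$. Equation (8) now completes part 2.

**Step 3: a limiting equation at the boundary.** Assume that $0$ is the only maximum point of $p$ modulo $T$. We claim that for every $\eta>0$,

$$(e^{s\eta^2}-1)h_K(\eta)=\eta J_K(\eta)+o(1). \tag{9}$$

By (5) at $\tau=T$, it suffices to show that the factor $e^{\int_t^T\kappa}$ can be replaced by $1$. Fix a small $\tau<\min(1,T/2)$ and split the period into three intervals.

- On $[T-\tau,T]$, the factor is $1+O(\tau)+o(1)$.
- On $[\tau,T-\tau]$, we have $d\ge\delta_\tau K$ for some $\delta_\tau>0$. The integral of $e^{ud}dL$ there is at most $e^{-\eta\delta_\tau\sqrt K}J_K(2\eta)$, which tends to zero.
- For $[0,\tau]$, apply (5) with $\tau^{-1/2}$ in place of $\eta$. The left side is nonnegative, $h_K(\tau^{-1/2})\le h_K(1)$, and $\int_0^\tau\kappa\le\max v+o(1)$. As $v\ge0$, this gives $\limsup_K\int_0^\tau dL\le C\sqrt\tau$, with $C$ independent of $\tau$. Returning to the original $\eta$, Cauchy–Schwarz and the bound on $J_K(2\eta)$ give $\limsup_K\int_0^\tau e^{ud}dL=O(\tau^{1/4})$.

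Letting $K\to\infty$ and then $\tau\to0$ proves (9).

By Step 1, the functions $h_K$ are analytic and locally uniformly bounded on $\operatorname{Re}\eta>0$, and the $J_K$ are entire and locally uniformly bounded. By Montel's theorem, every subsequence has a further subsequence along which they converge locally uniformly to limits $h$ and $J$. These limits satisfy

$$(e^{s\eta^2}-1)h(\eta)=\eta J(\eta)\qquad(\operatorname{Re}\eta>0). \tag{10}$$

Moreover $|h|\le h(1)$ on $\operatorname{Re}\eta\ge1$, $|J|\le J(1)$ on $\operatorname{Re}\eta\le1$, and $J(0)=\lim L>0$.

**Step 4: solving the equation.** Let $H$ be the first ascending ladder height of a random walk with $\mathcal N(0,2s)$ steps, and let $\chi(\eta)=\mathbb Ee^{\eta H}$. Conditioning on the position before the ladder step shows that $H$ has a density and is stochastically smaller than $|\mathcal N(0,2s)|$. So $\chi$ is entire, and $|\chi(\eta)|<1$ when $\operatorname{Re}\eta\le0$ and $\eta\ne0$. By the Riemann–Lebesgue lemma, $\chi(\eta)\to0$ as $|\eta|\to\infty$ in $\operatorname{Re}\eta\le1$.

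We use two classical results. They are the Wiener–Hopf factorization [9, Chapter XVIII], continued analytically, and the evaluation of the mean Gaussian overshoot [6, 21, 5]:

$$1-e^{s\eta^2}=(1-\chi(\eta))(1-\chi(-\eta)),\qquad\frac{\mathbb EH^2}{2\,\mathbb EH}=\beta\sqrt{2s}.$$

Consider the meromorphic function

$$R(\eta)=\frac{\eta J(\eta)}{\chi(\eta)-1}.$$

It has no pole in $\operatorname{Re}\eta\le0$, because the zero of $\chi-1$ at the origin is simple. On $\operatorname{Re}\eta>0$, equation (10) shows that it equals $h(\eta)(1-\chi(-\eta))$. Hence $R$ is entire.

It is $O(1+|\eta|)$ on $\operatorname{Re}\eta\le1$ and bounded on $\operatorname{Re}\eta\ge1$. By Liouville's theorem it is a polynomial of degree at most one, and therefore a constant. So $J$ is a multiple of $(\chi(\eta)-1)/\eta$, and

$$\frac{d_0}{\sqrt K}=\frac{J_K'(0)}{J_K(0)}\longrightarrow\frac{\mathbb EH^2}{2\,\mathbb EH}=\beta\sqrt{2s}.$$

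The limit does not depend on the subsequence. Since $\Lambda=sK+O(1)$, part 3 follows. ∎

### Proof of Theorem 5.5

For constant demand, the window (2) is $(\bar q,1+\bar q)$, which contains $g$ in both cases. Theorem 5.2 then gives (a) and the limit of $L_{\rm const}$ in (b).

It remains to bound $L$ in case (b). For large $K$ we have $\gamma\ge\gamma^\circ$, so Lemma 3.1 and Theorem 4.1(i) give $L=O(1)$. By Theorem 4.1(iii), there are constants $C$ and $\delta_1>0$ such that, for large $K$,

$$\varepsilon\ge-C,\qquad\mu\int\varepsilon\,dt=A-\Lambda=U-L\ge\delta_1K.$$

Identity (4) is exact for any rates. Use it with $p=q$. Since $a\le\mu\gamma=O(K)$, there is a constant $C_1$ such that

$$\kappa\le-u\mu\varepsilon+C_1Ku^2\qquad(0<u\le1).$$

Fix $u\in(0,1]$ with $C_1Tu\le\frac12\min(\delta_1,w)$. For large $K$ we then have $\int_0^T\kappa\le-1$. Also $\int_{t'}^t\kappa\le C'+uwK/2$ whenever $0\le t-t'\le T$.

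Drop the $dL$ term in (4) and integrate over $[t-T,t]$. By periodicity,

$$(1-e^{-1})\,\mathbb Ee^{-uW_t}\le U\,e^{C'-uwK/2}.$$

An empty station has $W_t\le0$, so $y_t(0)\le\mathbb Ee^{-uW_t}$. Since $U\le A=O(K)$, we obtain $L=O(K^2e^{-uwK/2})$. ∎

### Proof of Theorem 6.1

Put $r=(\gamma-\gamma_0)/D$, $\varepsilon=c-Q$ and

$$\xi_j=X_j-x_j-r(K_j-\Delta_j).$$

Away from the boundaries, $\xi_j$ has drift $P_j\mu\varepsilon$, and $\sum_j\pi_j\mathbb E\xi_j=-\varepsilon$. At an empty station, $\xi_j\le-r(K_j-\Delta_j)$. At a full station, $\xi_j\ge(1-r)(K_j-\Delta_j)$.

Differentiate $\sum_j\pi_j\mathbb E\xi_j^2/(2P_j)$ as in the proof of Theorem 4.1(i), and integrate over a period. This gives

$$\mu\int\varepsilon^2dt+\sum_j\frac{\pi_j}{P_j}(K_j-\Delta_j)\big(rL_j+(1-r)U_j\big)\le\sum_j\frac{\pi_j\Theta_j}{P_j}\le\Lambda.$$

Hence every $L_j$ and $U_j$ is $O(1)$. Since

$$\varepsilon'=-\mu\varepsilon+\sum_j\pi_j\Big(\frac{dU_j}{dt}-\frac{dL_j}{dt}\Big),$$

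periodicity also gives $\varepsilon=O(1)$.

Proposition 5.3 now applies to type $j$, with $K=K_j$, $\alpha=P_j\mu Q/K_j$, $\ell=\lambda_j/K_j$ and $p=-x_j/K_j$. These three functions do not depend on $n$, and $d(t)=x_j(t)$. By balance, the parameter $\theta$ of type $j$ is $\vartheta B_j$, where

$$\vartheta=\frac{\mu\int c\,dt-\Lambda}{\Lambda}.$$

The proposition gives the formulas for $L_j$, $U_j$, $d_{0j}$ and $d_{1j}$. Taking $\varphi(z)=z$ and using $\sum_j\pi_j\mathbb E(X_j-x_j)=\gamma-\gamma_0-\varepsilon$ gives (3).

The lower bound on $F_j$ follows from $f_\theta(0)+f_\theta(1)=\theta\coth(\theta/2)\ge2$. At $\gamma=\gamma_0+D/2$, equation (3) becomes

$$\sum_j\pi_jB_j\big(m(\vartheta B_j)-\tfrac12\big)=O(\sqrt n).$$

All terms have the sign of $\vartheta$, so $\vartheta B_j=O(n^{-1/2})$ for every $j$. Hence $F_j=(2/B_j)(1+O(1/n))$. ∎
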